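# A Short Convergence Proof for Temporal-Difference Learning with State-Action-Dependent Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Yeh (2024) that Q-learning, SARSA, and double Q-learning converge almost surely under eventual discounting, where discount factors depend on states and actions and may exceed one. We divide the error by its running maximum and take a limit superior in each coordinate. A one-step inequality and the spectral radius condition force this limit to vanish. Boundedness and convergence follow together, with no weighted norm and no appeal to stochastic approximation theory. For double Q-learning we use the fair coin assumed in Yeh's proof, and we show that convergence can fail if the table to be updated is chosen arbitrarily.

**Keywords:** Eventual discounting, Q-learning, SARSA, double Q-learning, asynchronous stochastic approximation

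## 1. Introduction

Q-learning estimates optimal action values from sampled transitions (Watkins and Dayan, 1992). With bounded rewards and a constant discount factor below one, its iterates stay in a fixed box and its mean target is a contraction in the maximum norm. Economic models often have discount factors that vary and sometimes exceed one, and then both properties can fail.

Yeh (2024) shows that Q-learning, SARSA, and double Q-learning still converge if the discounted transition matrix $L_\sigma$ of every policy $\sigma$ has spectral radius below one. The proof solves an auxiliary control problem to construct a weighted norm in which the Bellman operator contracts. It then quotes a stochastic approximation lemma of Singh et al. (2000).

That lemma, a variant of results of Jaakkola et al. (1994) and Tsitsiklis (1994), contains most of the difficulty. Its standard proof (Bertsekas and Tsitsiklis, 1996, Chapter 4) has three parts: auxiliary averaged-noise processes tend to zero, a rescaling argument bounds the iterates, and an induction over epochs shrinks the bound. The norm construction followed by these three parts is the shortest earlier proof that we know at this generality.

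This paper replaces all four steps with one deterministic lemma. Let $\ell$ be the coordinatewise limit superior of the absolute error divided by its running maximum. This vector is finite whether or not the iterates are bounded. A one-step inequality shows that $v(x)=\max_a\ell(x,a)$ satisfies $v\le L_\sigma v$, where $\sigma$ selects the maximizing actions. Hence $v=0$. Finally, a sequence that is negligible relative to its own running maximum tends to zero. The only probabilistic theorem used is the convergence theorem for square-integrable martingales.

We prove all four of Yeh's main propositions under the weaker of that paper's two discounting assumptions, and without its recurrence assumption. One statement needs a correction. Yeh's Proposition 3.4 asks only that both tables of double Q-learning be updated infinitely often, while its proof assumes an independent fair coin. We prove the fair-coin statement and give a counterexample to the unrestricted one.

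*Related literature.* The devices in the proof have precedents. Dividing the noise by a running bound on the iterates comes from the boundedness proof of Tsitsiklis (1994), and Karandikar and Vidyasagar (2021) use the running maximum itself. Adding the tail of the noise series to the iterate is the perturbed-state device found in Kushner and Yin (2003). Showing that a limit superior is a subsolution is a familiar method for monotone schemes (Barles and Souganidis, 1991). Our decompositions of SARSA and double Q-learning are those of Singh et al. (2000) and van Hasselt (2010), which Yeh also uses. The contribution here is to combine these devices so that neither a contraction norm nor a separate stability argument is needed.

Other elementary treatments cover different settings. Regehr and Ayoub (2021) use the action-replay process, with deterministic rewards and a constant discount factor below one. Belomestny et al. (2026, Lemma 2) use martingale tails but assume that the process is bounded. Chandak (2026) obtains finite-time bounds with unbounded iterates, given a contraction norm and one deterministic step size for all coordinates. Yu and Bertsekas (2013) prove boundedness for shortest path problems as a separate theorem. For the underlying dynamic programming theory, see Veinott (1969), Stachurski and Zhang (2021), and Peng et al. (2026).

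Section 2 describes the model and the algorithms. Section 3 states the results, and Section 4 proves them. Section 5 gives the counterexample. The appendix proves the standard facts about Bellman equations that we use.

## 2. Q-learning, SARSA, and Double Q-learning

### 2.1. Background

Let $\mathsf X$ and $\mathsf A$ be finite sets of states and actions. Each state $x$ has a nonempty set $\Gamma(x)\subset\mathsf A$ of feasible actions, and $\mathsf G=\{(x,a):a\in\Gamma(x)\}$. A Markov decision process (MDP) specifies transition probabilities $P(x,a,y)$, rewards $r(x,a,y)$, and discount factors $\beta(x,a,y)\ge0$. We also write $r\in\mathbb R^{\mathsf G}$ for the mean reward $r(x,a)=\sum_yP(x,a,y)r(x,a,y)$.

Products, absolute values, inequalities, and limits of vectors are taken coordinatewise. Scalars are identified with constant vectors, and $\|\cdot\|$ is the maximum norm. For $v\in\mathbb R^{\mathsf X}$, $q\in\mathbb R^{\mathsf G}$, and a randomized policy $\pi$, define

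$$
Kv(x,a)=\sum_yP(x,a,y)\beta(x,a,y)v(y),
$$

$$
\mathcal Mq(x)=\max_{a\in\Gamma(x)}q(x,a),\qquad \pi q(x)=\sum_{a\in\Gamma(x)}\pi(a|x)q(x,a).
$$

Let $\Sigma$ be the set of deterministic feasible policies, so that $\sigma q(x)=q(x,\sigma(x))$ for $\sigma\in\Sigma$. We call $\sigma$ *greedy* for $q$ if $\sigma q=\mathcal Mq$.

If $Sq$ is the pointwise maximum of $\pi q$ over a fixed nonempty finite set of policies, then

$$
|Sq-Sq'|\le\mathcal M|q-q'|. \tag{1}
$$

Indeed, $\pi q\le\pi q'+\mathcal M|q-q'|$ for each $\pi$, and we may maximize over $\pi$ and exchange $q$ and $q'$. In particular, (1) holds for $S=\mathcal M$.

### 2.2. Eventual Discounting

For $\sigma\in\Sigma$, let $L_\sigma=\sigma K$. This is the matrix with entries $P(x,\sigma(x),y)\beta(x,\sigma(x),y)$. The MDP is *eventually discounting* if the spectral radius satisfies $\rho(L_\sigma)<1$ for every $\sigma\in\Sigma$. In that case the expected discounted reward of $\sigma$, the value function, and the optimal Q-factor are

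$$
v_\sigma=\sum_{n\ge0}L_\sigma^n\,\sigma r,\qquad v^*=\max_{\sigma\in\Sigma}v_\sigma,\qquad Q^*=r+Kv^*.
$$

A policy $\sigma$ is *optimal* if $v_\sigma=v^*$.

**Lemma 2.1.** *Under eventual discounting, $v^*=\mathcal MQ^*$, and every policy that is greedy for $Q^*$ is optimal.*

This is well known. A short proof is in the appendix.

### 2.3. Q-learning

Let $(\mathscr F_t)$ be a filtration and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathscr F_t]$. The pair $(x_t,a_t)\in\mathsf G$ and the step size $\alpha_t\in[0,1]^{\mathsf G}$ are $\mathscr F_t$-measurable, and $\alpha_t$ vanishes off $(x_t,a_t)$. Given $\mathscr F_t$, the next state $x_{t+1}$ has law $P(x_t,a_t,\cdot)$. The observed reward $r_t$ and discount factor $\beta_t$ are $\mathscr F_{t+1}$-measurable and satisfy

$$
\begin{gathered}
\mathbb E[r_t|\mathscr F_t,x_{t+1}]=r(x_t,a_t,x_{t+1}),\qquad
\mathbb E[\beta_t|\mathscr F_t,x_{t+1}]=\beta(x_t,a_t,x_{t+1}),\\
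\mathbb E_t[r_t^2+\beta_t^2]\le C_0
\end{gathered} \tag{2}
$$

for a constant $C_0$. The moment bound, which Yeh's proofs also use, is automatic when $r_t$ and $\beta_t$ are functions of the transition. For an $\mathscr F_t$-measurable vector $u\in\mathbb R^{\mathsf X}$, (2) gives

$$
\mathbb E_t[r_t+\beta_tu(x_{t+1})]=(r+Ku)(x_t,a_t). \tag{3}
$$

Initial tables are arbitrary. We treat them as deterministic, since otherwise we can condition on them. *Q-learning* is the recursion

$$
Q_{t+1}=(1-\alpha_t)Q_t+\alpha_tY_t \tag{4}
$$

with the scalar target $Y_t=r_t+\beta_t\,\mathcal MQ_t(x_{t+1})$.

### 2.4. SARSA

*SARSA* is (4) with $Y_t=r_t+\beta_tQ_t(x_{t+1},a_{t+1})$. Given $\mathscr F_t$ and $(x_{t+1},r_t,\beta_t)$, the action $a_{t+1}$ has law $\pi_t(\cdot|x_{t+1})$, where the *learning policy* $\pi_t$ is $\mathscr F_t$-measurable. We consider the two classes introduced by Singh et al. (2000).

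A learning policy is *greedy in the limit with infinite exploration* (GLIE) if, almost surely, every pair is visited infinitely often and $\varepsilon_t\to0$. Here $\varepsilon_t$ is the largest probability, over states $x$, that $\pi_t$ selects an action not maximizing $Q_t(x,\cdot)$. Since $\|\mathcal MQ_t-\pi_tQ_t\|\le2\varepsilon_t\|Q_t\|$, such a policy satisfies

$$
\|\mathcal MQ_t-\pi_tQ_t\|=o(1+\|Q_t\|)\quad\text{almost surely.} \tag{5}
$$

We use only (5), which also holds for softmax policies whose temperature tends to zero.

For the second class, fix rank probabilities $p_x(1)\ge\dots\ge p_x(|\Gamma(x)|)\ge0$ that sum to one at each state. A *restricted policy* orders the actions at each $x$ and plays the $k$th with probability $p_x(k)$. It is *greedy* for $q$ if it lists the actions in nonincreasing order of $q(x,\cdot)$. Let $\bar{\mathcal M}q$ be the pointwise maximum of $\pi q$ over restricted policies. By the rearrangement inequality, any restricted policy that is greedy for $q$ attains this maximum at every state.

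A *restricted rank-based randomized* (RRR) learning policy takes $\pi_t$ to be a restricted policy that is greedy for $Q_t$. Thus $\pi_tQ_t=\bar{\mathcal M}Q_t$.

**Lemma 2.2.** *Under eventual discounting, the equation $\bar Q=r+K\bar{\mathcal M}\bar Q$ has a unique solution, and so does $Q^\pi=r+K\pi Q^\pi$ for each restricted policy $\pi$. Moreover, $Q^\pi\le\bar Q$, with equality if $\pi$ is greedy for $\bar Q$.*

The appendix proves this together with Lemma 2.1.

### 2.5. Double Q-learning

Double Q-learning (van Hasselt, 2010) keeps two tables, $Q^A_t$ and $Q^B_t$. Let $\sigma^A_t,\sigma^B_t\in\Sigma$ be $\mathscr F_t$-measurable greedy policies for them. Each table evaluates its greedy action using the other table:

$$
u^A_t=\sigma^A_tQ^B_t,\qquad u^B_t=\sigma^B_tQ^A_t.
$$

An $\mathscr F_{t+1}$-measurable index $J_t\in\{A,B\}$ selects the table to update. For $j\in\{A,B\}$,

$$
Q^j_{t+1}=Q^j_t+\alpha_tZ^j_t,\qquad
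Z^j_t=\mathbf 1\{J_t=j\}\big[r_t+\beta_tu^j_t(x_{t+1})-Q^j_t(x_t,a_t)\big]. \tag{6}
$$

The algorithm uses a *fair coin* if $J_t$ is uniform on $\{A,B\}$ given $\mathscr F_t$ and $(x_{t+1},r_t,\beta_t)$.

## 3. Main Results

### 3.1. Assumptions and Convergence

**Assumption 3.1.** Almost surely, $\sum_t\alpha_t(x,a)=\infty$ and $\sum_t\alpha_t(x,a)^2<\infty$ for every $(x,a)\in\mathsf G$.

**Assumption 3.2.** The MDP is eventually discounting.

Yeh also considers the assumption that $P(x,a,y)\beta(x,a,y)\le L(x,y)$ for a single matrix $L$ with $\rho(L)<1$. That case is included, because then $0\le L_\sigma^n\le L^n\to0$. The following propositions are numbered as in Yeh (2024).

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, the Q-learning iterates converge to $Q^*$ almost surely.*

**Proposition 3.2.** *Under Assumptions 3.1 and 3.2, SARSA with a GLIE learning policy, or any learning policy satisfying (5), converges to $Q^*$ almost surely. Moreover, $\pi_t(a|x)\to0$ almost surely whenever $Q^*(x,a)<v^*(x)$. In particular, if the optimal policy $\sigma^*$ is unique, then $\pi_t\to\sigma^*$.*

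**Proposition 3.3.** *Under Assumptions 3.1 and 3.2, SARSA with an RRR learning policy converges to $\bar Q$ almost surely. A restricted policy that is greedy for $\bar Q$ maximizes $Q^\pi$ among restricted policies.*

**Proposition 3.4.** *Under Assumptions 3.1 and 3.2, both tables of double Q-learning with a fair coin converge to $Q^*$ almost surely.*

## 4. Proofs for Main Results

### 4.1. Preliminaries

The first lemma is deterministic and contains the main argument.

**Lemma 4.1.** *Let Assumption 3.2 hold, and let $1\le m_0\le m_1\le\cdots$ be real numbers. Suppose that $\Delta_t,h_t,w_t\in\mathbb R^{\mathsf G}$ and $\alpha_t\in[0,1]^{\mathsf G}$ satisfy $\|\Delta_t\|\le m_t$ and*

$$
\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_t(h_t+w_t). \tag{7}
$$

*Suppose also that, in every coordinate,*

*(a) $\sum_t\alpha_t=\infty$;*

*(b) $\sum_t\alpha_tw_t/m_t$ converges;*

*(c) $|h_t|\le K\mathcal M|\Delta_t|+o(m_t)$.*

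*Then $\Delta_t=o(m_t)$.*

*Proof.* Let $\ell=\limsup_t|\Delta_t|/m_t\in[0,1]^{\mathsf G}$. Since $\mathsf G$ is finite and $K$ has nonnegative entries, (c) gives $\limsup_t|h_t|/m_t\le K\mathcal M\ell$.

Fix $g\in\mathsf G$ and a number $c>(K\mathcal M\ell)(g)\ge0$. Working in the coordinate $g$, put

$$
R_t=\sum_{s\ge t}\frac{\alpha_sw_s}{m_s},\qquad z_t=\Delta_t-(c-R_t)m_t.
$$

By (b), $R_t\to0$. So for all large $t$ we have $c-R_{t+1}\ge0$ and $h_t\le(c-R_t)m_t$. Using also $m_{t+1}\ge m_t$ and $\alpha_tw_t=(R_t-R_{t+1})m_t$, we obtain

$$
\begin{aligned}
z_{t+1}&\le\Delta_{t+1}-(c-R_{t+1})m_t\\
&=(1-\alpha_t)\Delta_t+\alpha_th_t-(c-R_t)m_t\\
&\le(1-\alpha_t)z_t.
\end{aligned}
$$

By (a), $\max\{z_t,0\}\to0$, and hence $\limsup_t\Delta_t/m_t\le c$. The same argument applies to $-\Delta_t$, so $\ell(g)\le c$. As $g$ and $c$ were arbitrary, $\ell\le K\mathcal M\ell$.

Now let $\sigma$ be greedy for $\ell$. Then $\mathcal M\ell=\sigma\ell\le\sigma K\mathcal M\ell=L_\sigma\mathcal M\ell$. Iterating gives $\mathcal M\ell\le L_\sigma^n\mathcal M\ell\to0$, so $\ell=0$. ∎

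Two observations connect the lemma to the algorithms. The first removes the scale $m_t$, and the second verifies (b).

**Lemma 4.2.** *If $e_t\ge0$, $m_t=1+\max_{s\le t}e_s$, and $e_t=o(m_t)$, then $e_t\to0$.*

*Proof.* If $m_t$ were unbounded, then $e_t/m_t=1-1/m_t\to1$ along the times at which $m_t$ increases. So $m_t$ is bounded, and $e_t\to0$. ∎

**Lemma 4.3.** *Let Assumption 3.1 hold. Let $m_t\ge1$ be $\mathscr F_t$-measurable, and let $w_t$ be real and $\mathscr F_{t+1}$-measurable, with $\mathbb E_tw_t=0$ and $\mathbb E_tw_t^2\le Cm_t^2$ for a constant $C$. Then $\sum_t\alpha_tw_t/m_t$ converges almost surely.*

*Proof.* A square-integrable martingale with increments $\xi_t$ converges almost surely on the event $\{\sum_t\mathbb E_t\xi_t^2<\infty\}$ (Williams, 1991, Section 12.13). Apply this to $\xi_t=\alpha_t(g)w_t/m_t$, for which $\mathbb E_t\xi_t^2\le C\alpha_t(g)^2\le C$. ∎

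### 4.2. Proof of Proposition 3.1

Put

$$
\Delta_t=Q_t-Q^*,\qquad m_t=1+\max_{s\le t}\|\Delta_s\|,\qquad w_t=Y_t-\mathbb E_tY_t.
$$

By (3), $\mathbb E_tY_t=(r+K\mathcal MQ_t)(x_t,a_t)$. Recall that $\alpha_t$ vanishes off $(x_t,a_t)$ and that $Q^*=r+K\mathcal MQ^*$. Subtracting $Q^*$ from (4) therefore gives (7) with

$$
h_t=K(\mathcal MQ_t-\mathcal MQ^*).
$$

Condition (a) of Lemma 4.1 is part of Assumption 3.1, and (c) follows from (1). For (b), note that $|Y_t|\le|r_t|+|\beta_t|\,\|Q_t\|$ and $\|Q_t\|\le\|Q^*\|+m_t$. By (2), $\mathbb E_tw_t^2\le\mathbb E_tY_t^2\le Cm_t^2$ for a constant $C$, so Lemma 4.3 applies.

On almost every path, Lemma 4.1 now gives $\Delta_t=o(m_t)$, and Lemma 4.2 gives $\Delta_t\to0$. ∎

### 4.3. Remaining Proofs

For SARSA, averaging over $a_{t+1}$ and then using (3) gives $\mathbb E_tY_t=(r+K\pi_tQ_t)(x_t,a_t)$. The bound on $|Y_t|$ is unchanged. So the proof in Section 4.2 applies once we check (c) for the new $h_t$.

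*Proof of Proposition 3.2.* Here $h_t=K(\pi_tQ_t-\mathcal MQ^*)$. By (5), $\pi_tQ_t=\mathcal MQ_t+o(m_t)$, so (1) gives (c). Hence $Q_t\to Q^*$ almost surely.

In particular, $Q_t$ is bounded, and (5) yields

$$
0\le\mathcal MQ^*-\pi_tQ^*\le\|\mathcal MQ_t-\pi_tQ_t\|+2\|Q_t-Q^*\|\to0.
$$

At the state $x$, the vector $\mathcal MQ^*-\pi_tQ^*$ equals $\sum_a\pi_t(a|x)[v^*(x)-Q^*(x,a)]$, a sum of nonnegative terms. So $\pi_t(a|x)\to0$ whenever $Q^*(x,a)<v^*(x)$. If the optimal policy $\sigma^*$ is unique, Lemma 2.1 shows that this covers every $a\ne\sigma^*(x)$. ∎

*Proof of Proposition 3.3.* Use $\bar Q$ in place of $Q^*$. Then $h_t=K(\bar{\mathcal M}Q_t-\bar{\mathcal M}\bar Q)$, and (1) gives (c). Hence $Q_t\to\bar Q$ almost surely. The optimality claim is part of Lemma 2.2. ∎

*Proof of Proposition 3.4.* We use one scale for both tables. Put

$$
e_t=\|Q^A_t-Q^*\|+\|Q^B_t-Q^*\|,\qquad m_t=1+\max_{s\le t}e_s,\qquad w^j_t=2(Z^j_t-\mathbb E_tZ^j_t).
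$$

The fair coin and (3) give $\mathbb E_tZ^j_t=\tfrac12(r+Ku^j_t-Q^j_t)(x_t,a_t)$. Thus (6) becomes

$$
Q^j_{t+1}=\Big(1-\frac{\alpha_t}2\Big)Q^j_t+\frac{\alpha_t}2\big(r+Ku^j_t+w^j_t\big),\qquad j\in\{A,B\}. \tag{8}
$$

Every entry of either table is at most $\|Q^*\|+m_t$ in absolute value. Hence $\mathbb E_t(w^j_t)^2\le Cm_t^2$ by (2), and both series $\sum_t\alpha_tw^j_t/m_t$ converge almost surely by Lemma 4.3. We apply Lemma 4.1 twice, with step sizes $\alpha_t/2$.

First, $D_t=Q^A_t-Q^B_t$ satisfies $\|D_t\|\le m_t$. By (8), it obeys (7) with $h_t=K(u^A_t-u^B_t)$ and $w_t=w^A_t-w^B_t$. Greediness gives $\sigma^B_tQ^A_t\le\sigma^A_tQ^A_t$ and $\sigma^A_tQ^B_t\le\sigma^B_tQ^B_t$, so

$$
-\sigma^A_tD_t\le u^A_t-u^B_t\le-\sigma^B_tD_t.
$$

Therefore $|h_t|\le K\mathcal M|D_t|$, and Lemma 4.1 gives $D_t=o(m_t)$.

Second, $Q^A_t-Q^*$ obeys (7) with $h_t=K(u^A_t-\mathcal MQ^*)$ and $w_t=w^A_t$. Since

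$$
u^A_t=\mathcal MQ^A_t-\sigma^A_tD_t=\mathcal MQ^A_t+o(m_t),
$$

condition (c) follows from (1), and Lemma 4.1 gives $Q^A_t-Q^*=o(m_t)$.

The two estimates together give $e_t=o(m_t)$. By Lemma 4.2, $e_t\to0$ almost surely. ∎

**Remark 4.1.** The same argument proves the lemma of Singh et al. (2000) that Yeh quotes. Lemma 4.1 uses only that $K\mathcal M$ is monotone, continuous, and positively homogeneous, and that $0\le\ell\le K\mathcal M\ell$ forces $\ell=0$. For a positive weight vector $\varphi$ and $\kappa\in(0,1)$, the map $q\mapsto\kappa\|q/\varphi\|\varphi$ on nonnegative vectors has the same properties.

## 5. Double Q-learning without a Fair Coin

Updating both tables infinitely often does not suffice in Proposition 3.4, even if the step sizes of each table satisfy Assumption 3.1 separately. The following example passes an error around a ring of states, an idea that Williams and Baird (1993) used for asynchronous policy iteration.

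**Example 5.1.** Let $\mathsf X=\mathbb Z/3\mathbb Z$, $\Gamma(x)=\{1,2\}$, and $\beta\equiv0.9$. Both actions move $x$ to $x+1$. Action 1 pays $0$ and action 2 pays $-1$, without noise. Every policy induces an irreducible chain, Assumption 3.2 holds, and $Q^*(x,\cdot)=(0,-1)$.

Call a table entry *close* if it differs from the corresponding entry of $Q^*$ by less than $1/4$. Call a state *accurate* if all four of its entries are close. Call $x$ *distorted* if $Q^A(x,2)$ and $Q^B(x,1)$ are close, while $Q^A(x,1)<-2$ and $Q^B(x,2)<-5/2$. The targets for the entries at $x$ depend only on the entries at $x+1$, as follows.

(i) If $x+1$ is accurate, both tables prefer action 1 there. All four targets at $x$ are then within $0.9/4$ of $Q^*$.

(ii) If $x+1$ is distorted, $Q^A$ prefers action 2 there and $Q^B$ prefers action 1. The target for $Q^A(x,1)$ is $0.9\,Q^B(x+1,2)<-2.25$. The target for $Q^B(x,2)$ is $-1+0.9\,Q^A(x+1,1)<-2.8$.

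Give the $n$th scheduled update of each of the twelve entries the step size $1/n$, and use step size zero on all other visits. Repeated updates of an entry toward a fixed target converge to that target.

Start with one distorted state $x$ and two accurate states, and schedule the following round. First update $Q^A(x-1,1)$ and $Q^B(x-1,2)$ until $x-1$ is distorted, which takes finitely many steps by (ii). Then update the four entries at $x$ in turn, each at least once, until $x$ is accurate. This takes finitely many steps by (i), because $x+1$ is still accurate. The distorted state is now $x-1$ and the other two are accurate, so the round can be repeated forever.

Each entry receives the step sizes $1,1/2,1/3,\dots$, so Assumption 3.1 holds for the two tables jointly and for each separately. Yet $\|Q^A-Q^*\|>2$ and $\|Q^B-Q^*\|>3/2$ at the end of every round.

## Appendix A

*Proof of Lemmas 2.1 and 2.2.* Let $\Delta_n=(K\mathcal M)^n\mathbf 1$. Apply the deterministic Lemmas 4.1 and 4.2 with $\alpha_n=1$, $w_n=0$, $h_n=K\mathcal M\Delta_n$, and $m_n=1+\max_{s\le n}\|\Delta_s\|$. They give $\Delta_n\to0$.

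Let $\Pi$ be either $\Sigma$ or the set of restricted policies, and let $S$ be $\mathcal M$ or $\bar{\mathcal M}$ accordingly. Define $Hq=r+KSq$ and $H_\pi q=r+K\pi q$ for $\pi\in\Pi$. By (1), each of these maps $F$ satisfies $|Fq-Fq'|\le K\mathcal M|q-q'|$. As in Peng et al. (2026, Lemma 2.4), induction gives

$$
|F^nq-F^nq'|\le\|q-q'\|\,\Delta_n.
$$

Some power of $F$ is therefore a contraction. By Banach's theorem, $F$ has a unique fixed point, and every orbit converges to it. Denote the fixed points of $H$ and $H_\pi$ by $\hat Q$ and $Q^\pi$.

Since $H_\pi$ is monotone and $H_\pi\hat Q\le H\hat Q=\hat Q$, we have $Q^\pi=\lim_nH_\pi^n\hat Q\le\hat Q$. If $\pi$ is greedy for $\hat Q$, then $H_\pi\hat Q=\hat Q$, so $Q^\pi=\hat Q$. For restricted policies, this is Lemma 2.2.

Now take $\Pi=\Sigma$. The identity $\sigma(r+Kv_\sigma)=\sigma r+L_\sigma v_\sigma=v_\sigma$ shows that $Q^\sigma=r+Kv_\sigma$ and $\sigma Q^\sigma=v_\sigma$. Hence $v_\sigma\le\mathcal M\hat Q$, with equality if $\sigma$ is greedy for $\hat Q$. It follows that $v^*=\mathcal M\hat Q$ and $Q^*=r+K\mathcal M\hat Q=\hat Q$, which proves Lemma 2.1. ∎

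## References

Barles, G. and P. E. Souganidis (1991): "Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations," *Asymptotic Analysis*, 4, 271–283.

Belomestny, D., A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin (2026): "Mathematical Methods of Reinforcement Learning," arXiv:2607.06935.

Bertsekas, D. P. and J. N. Tsitsiklis (1996): *Neuro-Dynamic Programming*, Athena Scientific.

Chandak, S. (2026): "Concentration and Mean-Square Bounds for Contractive Stochastic Approximation: A Unified Elementary Approach," arXiv:2607.17595.

Jaakkola, T., M. I. Jordan, and S. P. Singh (1994): "On the Convergence of Stochastic Iterative Dynamic Programming Algorithms," *Neural Computation*, 6, 1185–1201.

Karandikar, R. L. and M. Vidyasagar (2021): "Convergence of Batch Asynchronous Stochastic Approximation with Applications to Reinforcement Learning," arXiv:2109.03445 (retitled in a later version).

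Kushner, H. J. and G. G. Yin (2003): *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer.

Peng, C., J. Stachurski, and C.-H. Yeh (2026): "A General Theory of Dynamic Programming under Long Run Discount Conditions," arXiv:2612.38181.

Regehr, M. T. and A. Ayoub (2021): "An Elementary Proof that Q-learning Converges Almost Surely," arXiv:2108.02827.

Singh, S., T. Jaakkola, M. L. Littman, and C. Szepesvári (2000): "Convergence Results for Single-Step On-Policy Reinforcement-Learning Algorithms," *Machine Learning*, 38, 287–308.

Stachurski, J. and J. Zhang (2021): "Dynamic Programming with State-Dependent Discounting," *Journal of Economic Theory*, 192, 105190.

Tsitsiklis, J. N. (1994): "Asynchronous Stochastic Approximation and Q-learning," *Machine Learning*, 16, 185–202.

van Hasselt, H. (2010): "Double Q-learning," *Advances in Neural Information Processing Systems*, 23.

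Veinott, A. F. (1969): "Discrete Dynamic Programming with Sensitive Discount Optimality Criteria," *Annals of Mathematical Statistics*, 40, 1635–1660.

Watkins, C. J. C. H. and P. Dayan (1992): "Q-learning," *Machine Learning*, 8, 279–292.

Williams, D. (1991): *Probability with Martingales*, Cambridge University Press.

Williams, R. J. and L. C. Baird (1993): "Analysis of Some Incremental Variants of Policy Iteration: First Steps Toward Understanding Actor-Critic Learning Systems," Technical Report NU-CCS-93-11, Northeastern University.

Yeh, C.-H. (2024): "Temporal-Difference Learning with State-Action-Dependent Discounting," manuscript, Australian National University, June 19.

Yu, H. and D. P. Bertsekas (2013): "On Boundedness of Q-learning Iterates for Stochastic Shortest Path Problems," *Mathematics of Operations Research*, 38, 209–227.
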